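# A Short Proof of the Bias-Variance Bound for Per-Decision Option Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounting the transitions of an option less than its rewards lets an agent look further ahead. The main theorem of Harutyunyan et al. (2019) bounds the resulting error by a variance term plus a bias term. We give a two-paragraph proof that treats the discount earned by an option as a single random number. The published inequality is false in general for negative values and for state-dependent per-decision discounts, so we prove a corrected form that covers both. For nonnegative values and a constant per-decision discount, it implies the published inequality and has a smaller bias term.

## 1. Introduction

An agent that plans with options makes fewer decisions, yet it still pays its discount on every primitive step. Harutyunyan et al. (2019) loosen this tie through *time dilation*: rewards inside an option are discounted by $\gamma_r$, its transition by $\gamma_p$ per step, and each decision by a further factor $\gamma_d$. Their main result, Theorem 2, bounds the distance between the classical value function and the one computed from a sampled, dilated model.

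They express these value functions through inverses of transition operators, which are themselves series over the steps inside an option. Our aim is to show that the bound needs neither layer. In particular:

- We reduce the theorem to two scalar facts about one execution of an option: the range of its discounted terminal value, and the gap between its two discounts. The proof uses no matrix inverse, no induction and no intra-option dynamics. Beyond the existence of a contraction's fixed point, it cites only Hoeffding's inequality.
- We show by counterexample that three quantities in the published bound need amending. We prove the amended bound for signed rewards and state-dependent $\gamma_d$.
- We improve the bias term, gaining a factor of $1-\gamma_r$ in the part due to $\gamma_d$.

Section 2 recalls the published bound, and Section 3 explains the amendments. Section 4 introduces the random discount, and Section 5 recovers the convergence theorem, which is not needed afterwards. Section 6 states the main result. Its proof consists of Section 4 and Appendices B and C.

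## 2. Background

Consider a Markov Decision Process with a finite state set $\mathcal S$, rewards in $[-r_{\max},r_{\max}]$, and a finite set $\mathcal O$ of options (Sutton et al., 1999). Option $o$ has policy $\pi^o$, termination condition $\beta^o$, and set of possible terminal states $\mathcal F^o$. Executing $o$ from $s$ yields a duration $D$ and a terminal state $S'\in\mathcal F^o$, where $1\le d_{\min}\le D\le d_{\max}<\infty$. We write $\mathbb E_{s,o}$ for the expectation over this execution, $\widehat{\mathbb E}_{s,o}$ for the average over $n$ i.i.d. copies of it, and $\|\cdot\|$ for the maximum norm.

Fix discounts $\gamma_r\in[0,1)$, $\gamma_p\in[0,1]$ and $\gamma_d:\mathcal S\to[0,1]$. The reward model
$$R^o(s)=\mathbb E_{s,o}\Big[\sum_{i=0}^{D-1}\gamma_r^i\,r^{\pi^o}(S_i)\Big]$$
is known. The classical and dilated transition models are
$$P^o_{\gamma_r}(s'|s)=\mathbb E_{s,o}\big[\gamma_r^D\,\mathbb I_{S'=s'}\big],\qquad P^o_\Gamma(s'|s)=\gamma_d(s')\,\mathbb E_{s,o}\big[\gamma_p^D\,\mathbb I_{S'=s'}\big].$$
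The estimate $\widehat{P^o_\Gamma}$ has $\widehat{\mathbb E}_{s,o}$ in place of $\mathbb E_{s,o}$.

Fix a policy over options $\mu$, and let $(\mu q)(s)=\sum_o\mu(o|s)q(s,o)$. The solutions of
$$q(s,o)=R^o(s)+\sum_{s'}P^o(s'|s)\,(\mu q)(s')\tag{1}$$
for the three models are denoted $q_{\gamma_r}$, $q_\Gamma$ and $q_{\widehat\Gamma}$. Set $v_\Gamma=\mu q_\Gamma$, and for $\delta\in(0,1)$ abbreviate
$$a=\gamma_p^{d_{\min}},\qquad b=\gamma_p^{d_{\max}},\qquad \rho=\|\gamma_d\|\,a,\qquad \varepsilon=\sqrt{\frac1{2n}\log\frac{2|\mathcal S||\mathcal O|}{\delta}}.$$

Theorem 2 of Harutyunyan et al. (2019), set in the dilated regime $\gamma_p\ge\gamma_r$, asserts that with probability at least $1-\delta$,
$$\|q_{\widehat\Gamma}-q_{\gamma_r}\|\le\frac{(a-b)w+a\,\Delta v}{1-\rho}\,\varepsilon+r_{\max}\frac{(\gamma_p-\gamma_r)(a+1)+\gamma_p(1-\|\gamma_d\|)}{(1-\gamma_r)^2(1-\rho)},\tag{2}$$
where
$$w=\max_o\min_{\mathcal F^o}\gamma_dv_\Gamma,\qquad \Delta v=\max_o\Big(\max_{\mathcal F^o}v_\Gamma-\min_{\mathcal F^o}v_\Gamma\Big).$$
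The denominators vanish at $\rho=1$, so we assume $\rho<1$ everywhere except in Section 5.

We use the following inequality of Hoeffding (1963). If $X_1,\dots,X_n$ are i.i.d. with values in a fixed interval of length at most $L$, then for every $t>0$,
$$\Pr\Big(\Big|\frac1n\sum_{i}X_i-\mathbb EX_1\Big|>Lt\Big)\le2e^{-2nt^2}.$$

## 3. Motivation

Three small examples show what has to change before Eq. (2) can be proved. Each has one action, one option, and $\gamma_p=\gamma_r=\frac12$.

**Negative values.** Let state $x$ lead to $y$ or $z$ with equal probability, and let $y$ and $z$ both lead to $z$. The option terminates exactly on arrival at $z$. All rewards are $-1$, and $\gamma_d\equiv1$. Then $d_{\min}=1$, $d_{\max}=2$ and $v_\Gamma\equiv-2$, so $w=-2$ and $\Delta v=0$. The right side of Eq. (2) equals $-\varepsilon<0$. Thus $w$ has to involve absolute values.

**State-dependent discount, bias.** Take two absorbing states $x,y$ with reward $1$, and let $\beta^o\equiv1$, $\gamma_d(x)=1$ and $\gamma_d(y)=0$. Then $q_{\widehat\Gamma}=q_\Gamma=(2,1)$ and $q_{\gamma_r}=(2,2)$, so the error is $1$ for every $n$. The right side of Eq. (2) equals $\varepsilon$, which tends to $0$. The factor $1-\|\gamma_d\|$ sees only the least discounted state, and we replace it by $\|1-\gamma_d\|$.

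**State-dependent discount, variance.** Change the previous example so that the next state is uniform on $\{x,y\}$. Then $v_\Gamma\equiv\frac43$ and $a=b$, so the first term of Eq. (2) is zero. Lemma 1 of Harutyunyan et al. asserts that this term bounds $\|q_{\widehat\Gamma}-q_\Gamma\|$. But $q_{\widehat\Gamma}=q_\Gamma$ would require exactly half of the samples from each state to end in $x$, which is impossible for odd $n$. We therefore measure the variation of $\gamma_dv_\Gamma$ rather than that of $v_\Gamma$.

Accordingly, we define
$$u=\gamma_dv_\Gamma,\qquad \bar w=\max_o\min_{\mathcal F^o}|u|,\qquad \Delta u=\max_o\Big(\max_{\mathcal F^o}u-\min_{\mathcal F^o}u\Big).$$

## 4. Time Dilation as a Random Discount

One execution of an option earns the discount
$$\Lambda=\gamma_d(S')\,\gamma_p^D\in[0,\rho].$$
By Eq. (1), the three value functions are the fixed points of
$$\begin{aligned}
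\mathcal T_{\gamma_r}q(s,o)&=R^o(s)+\mathbb E_{s,o}\big[\gamma_r^D\,(\mu q)(S')\big],\\
\mathcal T_{\Gamma}q(s,o)&=R^o(s)+\mathbb E_{s,o}\big[\Lambda\,(\mu q)(S')\big],\\
\mathcal T_{\widehat\Gamma}q(s,o)&=R^o(s)+\widehat{\mathbb E}_{s,o}\big[\Lambda\,(\mu q)(S')\big].
\end{aligned}$$
The first operator is a $\gamma_r$-contraction. The other two are $\rho$-contractions, whatever the sample. So all three fixed points exist and are unique.

If $\mathcal T$ is a $\rho$-contraction with fixed point $\bar q$, then any $q$ satisfies
$$\|\bar q-q\|\le\|\mathcal T\bar q-\mathcal Tq\|+\|\mathcal Tq-q\|\le\rho\|\bar q-q\|+\|\mathcal Tq-q\|.$$
Rearranging gives the standard residual inequality
$$\|\bar q-q\|\le\frac{\|\mathcal Tq-q\|}{1-\rho}.\tag{3}$$
It lets us compare two value functions by examining a single execution.

## 5. Convergence Analysis

For completeness we also recover Theorem 1 of Harutyunyan et al. (2019). Here options are Markov, $p^{\pi^o}$ is the one-step transition matrix of $\pi^o$, and $N(s'|s)=p^{\pi^o}(s'|s)(1-\beta^o(s'))$. We read their reachability assumption as referring to states reached during the option's execution.

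**Theorem 1.** *Suppose that $\gamma_p<1$, or that $\gamma_d(S')<1$ with positive probability from every $(s,o)$. Then $\mathcal T_\Gamma$ is a contraction. It equals the classical options operator whose step discount, termination condition and reward are*
$$\kappa=\gamma_p(1-\beta^o+\gamma_d\beta^o),\qquad \zeta=\frac{\gamma_d\beta^o}{1-\beta^o+\gamma_d\beta^o},\qquad z=(I-\gamma_pN)(I-\gamma_rN)^{-1}r^{\pi^o},$$
*where $\kappa$ and $\zeta$ are evaluated at the arrival state, and $0/0=0$.*

Appendix A gives the proof.

## 6. The Bias-Variance Tradeoff

As in Harutyunyan et al. (2019), we pass through $q_\Gamma$:
$$\|q_{\widehat\Gamma}-q_{\gamma_r}\|\le\underbrace{\|q_{\widehat\Gamma}-q_\Gamma\|}_{\mathcal E_{estim}}+\underbrace{\|q_\Gamma-q_{\gamma_r}\|}_{\mathcal E_{targ}}.\tag{4}$$
Each term takes one application of Eq. (3).

### 6.1. Variance

The operators $\mathcal T_{\widehat\Gamma}$ and $\mathcal T_\Gamma$ differ only in how they average.

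**Lemma 1.** *With probability at least $1-\delta$,*
$$\mathcal E_{estim}\le\frac{(a-b)\bar w+a\,\Delta u}{1-\rho}\,\varepsilon.$$

Appendix B gives the proof. The numerator bounds the range of the scalar $\gamma_p^Du(S')$. Its first summand accounts for when the option stops, and its second for where.

### 6.2. Bias

The operators $\mathcal T_\Gamma$ and $\mathcal T_{\gamma_r}$ differ only in the discount they attach to the same execution.

**Lemma 2.** *We have*
$$\mathcal E_{targ}\le r_{\max}\frac{|\gamma_p-\gamma_r|+(1-\gamma_r)\,a\,\|1-\gamma_d\|}{(1-\gamma_r)^2(1-\rho)}.$$

Appendix C gives the proof. Equality can occur: with one state, reward $r_{\max}$, $D\equiv1$ and $\gamma_p=\gamma_r=\gamma$, both sides equal $r_{\max}\big(\frac1{1-\gamma}-\frac1{1-\gamma_d\gamma}\big)$.

Substituting the two lemmas into Eq. (4) proves the main theorem.

**Theorem 2.** *For any fixed policy $\mu$, any rewards in $[-r_{\max},r_{\max}]$, and any $\gamma_d:\mathcal S\to[0,1]$ with $\rho<1$, with probability at least $1-\delta$,*
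$$\|q_{\widehat\Gamma}-q_{\gamma_r}\|\le\underbrace{\frac{(a-b)\bar w+a\,\Delta u}{1-\rho}\,\varepsilon}_{variance}+\underbrace{r_{\max}\frac{|\gamma_p-\gamma_r|+(1-\gamma_r)\,a\,\|1-\gamma_d\|}{(1-\gamma_r)^2(1-\rho)}}_{bias}.$$

Once the two obstructions of Section 3 are excluded, this contains the published statement.

**Corollary 1.** *Let $\gamma_p\ge\gamma_r$. If $\gamma_d$ is constant and $v_\Gamma\ge0$ on terminal states (for instance, if rewards are nonnegative), then Eq. (2) holds exactly as published, with probability at least $1-\delta$.*

Indeed, in this case $\bar w=w$, $\Delta u=\gamma_d\Delta v\le\Delta v$ and $\|1-\gamma_d\|=1-\|\gamma_d\|$. Since also $1\le a+1$ and $(1-\gamma_r)a\le\gamma_p$, each of the four summands in Theorem 2 is at most its counterpart in Eq. (2).

## 7. Related Work

The framework, Theorem 1, the split in Eq. (4) and the shape of the bound are due to Harutyunyan et al. (2019). Theirs is the only earlier proof of the bound that we know of. We did not have access to their supplementary appendix, so our comparison is with the formulation and results of their main text.

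Jiang et al. (2015) study the analogous tradeoff for primitive actions. They control estimation error by applying Hoeffding's inequality to a Bellman residual at the true value function, and Lemma 1 follows this idea. Petrik & Scherrer (2009) bound the bias caused by changing a scalar discount. Eq. (3) is the textbook argument behind simulation lemmas, which Lobel & Parr (2024) review and sharpen.

Viewing an option through its duration and terminal state is the semi-Markov approach of Sutton et al. (1999). Khetarpal et al. (2021) derive planning-loss bounds from trajectory-level option models, and Abel et al. (2019) bound the effect of replacing the random duration by its mean. The closest precedent for our bias step is Wang et al. (2026, Proposition A.8), who compare one backup under a fixed per-decision discount with one under a duration-dependent discount.

We claim none of these tools as new. Our contribution is the short derivation, the corrections and the smaller bias term.

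## 8. Discussion

We derived the bias-variance bound for time dilation from one residual inequality and two scalar estimates. The argument never looks at the dynamics inside an option, so Theorem 2 applies unchanged to semi-Markov options, such as those with timeouts.

The proof uses only two properties of the map $q\mapsto\mu q$: it is nonexpansive and it sends $0$ to $0$. The map $q\mapsto\max_oq(\cdot,o)$ has both. Hence Theorem 2 also holds for the three *optimal* value functions, with $u$ defined from the optimal dilated value. This partly addresses the control setting left open by Harutyunyan et al. It does not give a bound that holds for all policies simultaneously.

## A. Proof of Theorem 1

The hypothesis gives $\max_{s,o}\mathbb E_{s,o}\Lambda<1$, so $\mathcal T_\Gamma$ is a contraction.

By definition, $\kappa(1-\zeta)=\gamma_p(1-\beta^o)$ and $\kappa\zeta=\gamma_p\gamma_d\beta^o$. Every continuing step and every terminating step thus carries the same weight in both models. So does every path, and the transition models agree.

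The row sums of $N^k$ are the probabilities that $D>k$, so $N$ is nilpotent. The new reward model is therefore
$$\sum_{k\ge0}(\gamma_pN)^kz=(I-\gamma_pN)^{-1}z=(I-\gamma_rN)^{-1}r^{\pi^o}=R^o.\qquad\square$$

## B. Proof of Lemma 1

Fix $(s,o)$ and let $X=\Lambda\,v_\Gamma(S')=\gamma_p^Du(S')$. Since $q_\Gamma=\mathcal T_\Gamma q_\Gamma$,
$$(\mathcal T_{\widehat\Gamma}q_\Gamma-q_\Gamma)(s,o)=\widehat{\mathbb E}_{s,o}X-\mathbb E_{s,o}X.$$
Among the values of $u$ on $\mathcal F^o$, let $l$ be the least, $h$ the greatest, and $c$ one closest to zero. Write
$$X=\gamma_p^D\,c+\gamma_p^D\,\big(u(S')-c\big).$$
The first summand lies between $bc$ and $ac$. The second lies in $[a(l-c),\,a(h-c)]$, because $l\le c\le h$ and $0\le\gamma_p^D\le a$. So $X$ lies in an interval of length
$$(a-b)|c|+a(h-l)\le L:=(a-b)\bar w+a\,\Delta u.$$
As $u$ does not depend on the sample, Hoeffding's inequality shows that $|\widehat{\mathbb E}_{s,o}X-\mathbb E_{s,o}X|>L\varepsilon$ has probability at most $2e^{-2n\varepsilon^2}=\delta/(|\mathcal S||\mathcal O|)$. By a union bound over $(s,o)$, we have $\|\mathcal T_{\widehat\Gamma}q_\Gamma-q_\Gamma\|\le L\varepsilon$ with probability at least $1-\delta$. Now apply Eq. (3) with $\mathcal T=\mathcal T_{\widehat\Gamma}$ and $q=q_\Gamma$. $\square$

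## C. Proof of Lemma 2

Let $V=r_{\max}/(1-\gamma_r)$. As $|R^o(s)|\le V\,\mathbb E_{s,o}[1-\gamma_r^D]$, the contraction $\mathcal T_{\gamma_r}$ maps the ball $\|q\|\le V$ into itself, so $\|q_{\gamma_r}\|\le V$. Since $q_{\gamma_r}=\mathcal T_{\gamma_r}q_{\gamma_r}$,
$$\big|(\mathcal T_\Gamma q_{\gamma_r}-q_{\gamma_r})(s,o)\big|=\Big|\mathbb E_{s,o}\big[(\Lambda-\gamma_r^D)\,(\mu q_{\gamma_r})(S')\big]\Big|\le V\,\mathbb E_{s,o}\big|\Lambda-\gamma_r^D\big|.$$
We have $\gamma_p^D-\gamma_r^D=(\gamma_p-\gamma_r)\sum_{i=0}^{D-1}\gamma_p^{D-1-i}\gamma_r^i$, and the sum is at most $1/(1-\gamma_r)$. Hence on every execution
$$\big|\Lambda-\gamma_r^D\big|\le\big|\gamma_p^D-\gamma_r^D\big|+\big(1-\gamma_d(S')\big)\gamma_p^D\le\frac{|\gamma_p-\gamma_r|}{1-\gamma_r}+a\,\|1-\gamma_d\|.$$
Now apply Eq. (3) with $\mathcal T=\mathcal T_\Gamma$ and $q=q_{\gamma_r}$. $\square$
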